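# Deterring an Adversary That Hacks Few Voting Machines: A Product Law for Independent Records

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study an election held in a single phase on $n$ voting machines with independent records. A *detector* reads the records and may annul the election. An *adversary* chooses $m$ machines in advance, sees all the records, and rewrites those of its own machines. Fraud is deterred if no candidate can win in this way with more than its prior probability $p_j$. For a fixed number of candidates and $m\gg n/\ln n$, we show that deterrence requires a false-alarm probability of at least $\prod_j(1-p_j)-o(1)$. This holds for every voting rule and for records of any length, and a suitably designed election attains it when $m=o(n)$. The bound comes from an asymptotically exact trade-off between honest and fraudulent winning probabilities. Its case without annulment is Friedgut's recently resolved conjecture on influential coalitions. We also obtain a variational formula for the limiting optimal threshold when any fixed fraction of the machines is hacked. Finally, for two equally likely candidates and $m=o(n)$, we show that a second phase can bring the threshold down to zero in the limit.**

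## I. Introduction

A large election is recorded on many Electronic Voting Machines (EVMs). A detector that sees only these records has one remedy against fraud, which is to annul the result. Vora and Kulkarni [1] computed the price of this remedy. To keep an adversary's winning probability down to its prior value $p$, the detector must raise a false alarm with probability $p(1-p)$. Their adversary can replace every vote, whereas a real one is likely to reach only a small fraction of the machines. Does deterrence then become cheap? If it does not under the usual voting rules, can a better rule or a richer record make it so?

We answer these questions for $K$ candidates and $n$ machines with independent records. The designer may choose the contents of the records, their distributions, the voting rule and the detector. The adversary picks $m$ machines before the election and rewrites them after seeing all the records. Let $w_j$ be the probability with which it can obtain an accepted win for candidate $j$, and let $P_F$ be the probability that an honest election is annulled. Our main result is the *product law*

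$$P_F\ \ge\ \prod_{j=1}^K(1-w_j)-\frac{6K^2n}{m\ln(m/2K)},\qquad m>2K. \tag{1}$$

For fixed $K$, the error term vanishes once $m\gg n/\ln n$.

Deterring all the candidates therefore costs at least $\prod_j(1-p_j)-o(1)$. For two candidates this is again $p(1-p)$, although the adversary may now hold a vanishing fraction of the machines. For many equally likely candidates the product is close to $1/e$. We show that the product law is asymptotically exact when $m=o(n)$, and we determine the limit of the optimal threshold as $m/n\to\alpha$ for every $\alpha>0$. We then show that the restriction to a single phase is necessary.

Games between a detector and an adversary that alters data were studied by Barni and Tondi [2] and by Yasodharan and Loiseau [3]. Without annulment, our model is the one-round collective coin flipping of Ben-Or and Linial [4]. Kahn, Kalai and Linial [5] showed that $O(n/\ln n)$ players can control a balanced function of fair bits. Ajtai and Linial [6] found almost balanced functions that resist $o(n/\ln^2n)$ players. For arbitrary alphabets, Friedgut [7] conjectured that $o(n)$ players can force one of two outcomes with probability close to one.

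The closest work to ours is the proof of this conjecture by Chattopadhyay and Gurumukhani [8], with $O(n/\sqrt{\ln n})$ players. See also Friedgut's subsequent note [9]. A forcing theorem does not by itself decide deterrence, because the outcome that can be forced may be the annulment. The conjecture is the case $K=2$, $P_F=0$ of (1). Our contribution is the exact trade-off when $P_F>0$, and we claim no record for the coalition size. Exact trade-offs for coin flipping with abort are known for two parties [10]. We know of none for small coalitions among many parties.

Section II sets up the game and Section III proves the product law. Section IV gives the matching elections and the limit of the threshold. Section V treats two phases, and Section VI concludes.

## II. Problem Formulation

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i$ is a finite set of arbitrary size. The point $x$ with its $i$th coordinate replaced by $z$ is $x^{i\to z}$. For $g:\mathcal X\to[0,1]$ and $S\subseteq[n]$, let

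$$g^S(x)=\max\{g(y): y_i=x_i\ \ \forall i\notin S\}.$$

For $\mathcal E\subseteq\mathcal X$, the set $\mathcal E^S$ consists of the points that can be moved into $\mathcal E$ by changing coordinates in $S$. Relative entropy is denoted by $D(\cdot\|\cdot)$. We use the convention $0^0=0$.

### B. The game with many machines

An *election* consists of independent records $X=(X_1,\dots,X_n)\in\mathcal X$ and a rule $f:\mathcal X\to[K]$, where $K\ge2$. A record may contain votes, random seeds or any other data. The prior probability of candidate $j$ is $p_j=\mathbb P(f(X)=j)$.

A *detector* is a function $q:\mathcal X\to[0,1]$. On reading $y$, it accepts the winner $f(y)$ with probability $q(y)$ and otherwise annuls the election. Put $g_j(y)=q(y)\mathbf 1\{f(y)=j\}$. The honest winning probabilities and the false-alarm probability are

$$h_j=\mathbb E\,g_j(X),\qquad P_F=1-\mathbb E\,q(X)=1-\sum_jh_j .$$

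An adversary acting for candidate $j$ chooses a set $S$ of at most $m\le n$ machines before $X$ is drawn. It then observes $X$ and replaces the records in $S$. Its best response to $q$ wins with probability

$$w_j=\max_{|S|\le m}\mathbb E\,g_j^S(X).$$

*Definition 2.1:* A detector *deters* if $w_j\le p_j$ for all $j$. The *deterrence threshold* $\gamma_D(m)$ of an election is the least $P_F$ among deterring detectors. For given priors $p$, the *optimal threshold* $\gamma^*(n,m)$ is the infimum of $\gamma_D(m)$ over all elections on $n$ machines with these priors.

When $m=n$, a detector deters exactly when $q(y)\le p_{f(y)}$ for all $y$. Hence

$$\gamma_D(n)=\sum_jp_j(1-p_j). \tag{2}$$

The $j$th term is the threshold of [1, Lemma 3.3] for the winning set $f^{-1}(j)$.

## III. The Product Law

*Theorem 3.1:* Let $m>2K$ and $\eta=6K^2n/\big(m\ln(m/2K)\big)$. For every election, every detector and every $I\subseteq[K]$,

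$$\sum_{j\in I}h_j\ \le\ 1-\prod_{j\in I}(1-w_j)+\eta. \tag{3}$$

In particular, $I=[K]$ gives (1).

The proof first lets each adversary take machines until no further machine helps it much. We then show that the failures of these adversaries cannot have a significant negative correlation.

*Definition 3.1:* A function $F:\mathcal X\to[0,1]$ is *$\tau$-stable* if

$$\mathbb E\Big[F(X)-\min_zF(X^{i\to z})\Big]\le\tau\qquad\forall\, i\in[n].$$

The condition is one-sided: a single machine may be able to raise a stable function from $0$ to $1$. The next lemma is the usual greedy step [5], [8].

*Lemma 3.2:* For every $g:\mathcal X\to[0,1]$ and every integer $m\ge1$, there is a set $S$ with $|S|\le m$ such that $1-g^S$ is $(1/m)$-stable.

*Proof:* Let $S$ maximize $\mathbb E g^S-|S|/m$. Comparison with the empty set gives $|S|\le m$. Comparison with $S\cup\{i\}$ gives $\mathbb Eg^{S\cup\{i\}}-\mathbb Eg^S\le1/m$. This is the claim, since $g^{S\cup\{i\}}(x)=\max_zg^S(x^{i\to z})$. ∎

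The main step is the following correlation inequality. Its proof uses sorting and binary expansion as in [11], and a known two-function form of Talagrand's influence inequality [12], [13], which we rederive. Binary expansion alone would give a bound that grows with the length of the records. We avoid this by sorting the two functions in opposite directions and encoding the two halves of each alphabet with separate bits.

*Lemma 3.3:* Let $F_1,\dots,F_r$ be $\tau$-stable, where $0<2r\tau<1$. Then

$$\mathbb E\prod_{j=1}^rF_j\ \ge\ \prod_{j=1}^r\mathbb EF_j-\frac{6r^2\tau n}{\ln(1/(2r\tau))}.$$

*Proof:* We first show that any two $\sigma$-stable functions $F,G$, with $0<2\sigma<1$, satisfy

$$\mathbb E[FG]\ge\mathbb EF\,\mathbb EG-\frac{6\sigma n}{\Lambda},\qquad\Lambda=\ln\frac1{2\sigma}. \tag{4}$$

*Step 1: uniform records.* Deleting symbols of probability zero preserves stability. The expectations in (4) and in Definition 3.1 are continuous in the remaining probabilities, and the error term is continuous in $\sigma$. We may therefore assume that all the probabilities are dyadic rationals. Splitting symbols into equally likely copies, we may assume that every $X_i$ is uniform on $\{0,\dots,2M-1\}$, where $M=2^\ell$.

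*Step 2: sorting.* Fix a coordinate $k$. On every line in direction $k$, rearrange the values of $F$ in nondecreasing order and those of $G$ in nonincreasing order. The means are unchanged, and $\mathbb E[FG]$ does not increase, by the rearrangement inequality.

Stability is also preserved. In direction $k$, the minimum of each line is unchanged. For $i\ne k$, fix all the coordinates other than $i$ and $k$, and let $\phi_z$ be the function of $x_k$ obtained from $F$ by setting $x_i=z$. For every $t$,

$$\mathbb P\big(\min_z\phi_z>t\big)\le\min_z\mathbb P(\phi_z>t).$$

Sorting leaves the right side unchanged. It also makes the sets $\{\phi_z>t\}$ nested, so the inequality becomes an equality. Thus $\mathbb E\min_zF(X^{i\to z})$ does not decrease. The same holds for $G$.

Sorting two pointwise ordered sequences leaves them pointwise ordered. Hence monotonicity already obtained in other directions is retained. After treating $k=1,\dots,n$, we may assume that $F$ is nondecreasing and $G$ is nonincreasing in every coordinate.

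*Step 3: encoding.* Take independent $b_i,a_i,u_i$, where $b_i$ is a fair bit and $a_i,u_i$ are uniform on $\{0,\dots,M-1\}$. Put

$$X_i=\begin{cases}a_i& b_i=0,\\ M+u_i& b_i=1.\end{cases}$$

Writing $a_i$ and $u_i$ in binary makes $F$ and $G$ functions of $n(2\ell+1)$ independent fair bits. For a bit $\beta$, let $F^{\oplus\beta}$ be $F$ evaluated with that bit flipped, and let $\delta_\beta(F)=\mathbb E|F-F^{\oplus\beta}|$. A flip preserves the measure and alters at most one record, so

$$\delta_\beta(F)=2\,\mathbb E(F-F^{\oplus\beta})_+\le2\sigma,\qquad\delta_\beta(G)\le2\sigma. \tag{5}$$

Now let $\beta$ be the $k$th most significant bit of $a_i$. Fix the other records, write $\phi(z)=F(x^{i\to z})$, and put $\Delta=\phi(M-1)-\phi(0)$. We have $\phi(z)-\phi(0)\ge\Delta$ throughout the upper half of the alphabet, so stability gives $\mathbb E\Delta\le2\sigma$.

The bit $\beta$ divides the lower half into $2^{\ell-1}$ pairs $\{a,a+2^{\ell-k}\}$. Each unit increment of $\phi$ is spanned by at most $2^{\ell-k}$ of these pairs. The average difference across a pair is therefore at most $2^{1-k}\Delta$. The bit matters only when $b_i=0$, and so

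$$\delta_\beta(F)\le2\sigma\,2^{-k}.$$

Since $G$ is nonincreasing, the mirror argument gives $\delta_\beta(G)\le2\sigma2^{-k}$ for the $k$th most significant bit of $u_i$. Using (5) for the other factor in each case, and for both factors at $b_i$, we get

$$\sum_\beta\sqrt{\delta_\beta(F)\delta_\beta(G)}\le2\sigma n\Big(1+2\sum_{k\ge1}2^{-k/2}\Big)\le12\sigma n. \tag{6}$$

*Step 4: the covariance.* We use the Bonami hypercontractive inequality [14, Ch. 9]. It states that a real function $\psi$ of fair bits, with Fourier coefficients $\hat\psi(B)$, satisfies $\sum_Bt^{|B|}\hat\psi(B)^2\le\|\psi\|_{1+t}^2$ for $t\in[0,1]$.

Apply it to the discrete derivative of $F$ in the bit $\beta$. This function has coefficient $\hat F(B)$ at $B\setminus\{\beta\}$ for each $B\ni\beta$, and its absolute value is $|F-F^{\oplus\beta}|/2$. Since $|F-F^{\oplus\beta}|\le1$ and $2/(1+t)\ge1+(1-t)/2$, we obtain from (5) that

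$$\begin{aligned}\sum_{B\ni\beta}\frac{\hat F(B)^2}{|B|}&=\int_0^1\sum_{B\ni\beta}t^{|B|-1}\hat F(B)^2\,dt\le\frac14\int_0^1\delta_\beta(F)^{2/(1+t)}\,dt\\&\le\frac{\delta_\beta(F)}4\int_0^1(2\sigma)^{(1-t)/2}\,dt\le\frac{\delta_\beta(F)}{2\Lambda}.\end{aligned}$$

The same estimate holds for $G$. By the Cauchy–Schwarz inequality and (6),

$$|\mathrm{Cov}(F,G)|=\Big|\sum_\beta\sum_{B\ni\beta}\frac{\hat F(B)\hat G(B)}{|B|}\Big|\le\sum_\beta\frac{\sqrt{\delta_\beta(F)\delta_\beta(G)}}{2\Lambda}\le\frac{6\sigma n}{\Lambda}.$$

This proves (4).

*Step 5: several functions.* If $0\le s'_j\le s_j\le1$, then $\prod s_j-\prod s'_j\le\sum(s_j-s'_j)$. Taking $s_j=F_j(x)$ and $s'_j=\min_zF_j(x^{i\to z})$ shows that every partial product $F_1\cdots F_k$ is $r\tau$-stable. Applying (4) $r-1$ times with $\sigma=r\tau$ completes the proof. ∎

*Proof of Theorem 3.1:* For each $j\in I$, apply Lemma 3.2 to $g_j$ to obtain $S_j$, and put $F_j=1-g_j^{S_j}$. Then $F_j$ is $(1/m)$-stable and $\mathbb EF_j\ge1-w_j$. At most one of the $g_j$ is nonzero at any point, so

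$$1-\sum_{j\in I}g_j=\prod_{j\in I}(1-g_j)\ge\prod_{j\in I}F_j .$$

Take expectations and apply Lemma 3.3 with $r=|I|\le K$. ∎

### A. The cost of deterrence

*Corollary 3.4:* For every election and every $m>2K$,

$$\gamma_D(m)\ \ge\ \prod_j(1-p_j)-\eta\ \ge\ \frac{\gamma_D(n)}{e}-\eta .$$

*Proof:* The first inequality is (1) with $w_j\le p_j$. For the second, put $\Sigma=1-\sum_jp_j^2$, which equals $\gamma_D(n)$ by (2), and put $\Pi=\prod_j(1-p_j)$. We may assume that every $p_j<1$.

Splitting an entry $p_j=a+b$ into two entries $a,b$ multiplies $\Sigma$ by $1+2ab/\Sigma$ and $\Pi$ by $1+ab/(1-p_j)$. Since $\Sigma\le1-p_j^2\le2(1-p_j)$, the ratio $\Sigma/\Pi$ does not decrease. Under finer and finer splitting, $\Sigma\to1$ and $\Pi\to1/e$. Hence $\Sigma/\Pi\le e$. ∎

Thus, for fixed $K$ and $m\gg n/\ln n$, confining the adversary to $m$ machines lowers the cost of deterrence by a factor of at most $e$, up to a vanishing error.

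Some lower bound on $m$ is needed. Under the rules of [6], an adversary with $m=o(n/\ln^2n)$ gains only $o(1)$. A detector that annuls with a vanishing probability, regardless of the records, cancels this gain.

## IV. Asymptotics

We now construct elections that match these bounds. They rest on the fact that a few machines cannot raise a minimum above its value on the remaining machines. The same device underlies an example in [7].

*Lemma 4.1:* Let $C_1,\dots,C_K$ be independent random variables, each taking finitely many values in $[0,1]$. Let $J\in[K]$ and $A$ be finitely valued random variables on the same space, with $0\le A\le C_J$. For every $n$ there are an election and a detector such that $(f(X),q(X))$ has the law of $(J,A)$ and, for all $m\le n$,

$$w_j\le\int_0^1\mathbb P(C_j>t)^{1-m/n}\,dt .$$

*Proof:* Machine $i$ records independent scores $\xi_{i1},\dots,\xi_{iK}$. The score $\xi_{ij}$ takes values in the support of $C_j$ and satisfies $\mathbb P(\xi_{ij}>t)=\mathbb P(C_j>t)^{1/n}$. The vector $c$ of minima $c_j=\min_i\xi_{ij}$ then has the law of $C=(C_1,\dots,C_K)$.

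Machine 1 also records an independent table with one entry for each possible $c$. This entry is drawn from the law of $(J,A)$ given $C=c$, and its alphabet is the support of that law. Define $(f,q)$ to be the entry at the observed $c$. It has the required law.

Every string of records, tampered or not, satisfies $g_j\le\min_i\xi_{ij}$. Hence $g_j^S\le\min_{i\notin S}\xi_{ij}$, where an empty minimum is the largest value of $C_j$. Taking expectations gives the bound. ∎

*Theorem 4.2:* Let $v,\bar h\in[0,1]^K$ satisfy $\sum_{j\in I}\bar h_j\le1-\prod_{j\in I}(1-v_j)$ for all $I\subseteq[K]$. For every $n$ there are an election and a detector with $h_j=\bar h_j$ and $w_j\le v_j^{1-m/n}$ for all $j$.

*Proof:* Let the $C_j$ be independent Bernoulli variables with means $v_j$. Consider the network in which each $c\in\{0,1\}^K$ has supply $\mathbb P(C=c)$, each candidate $j$ has demand $\bar h_j$, and $c$ may serve $j$ when $c_j=1$. The supply available to a set $I$ of candidates is $1-\prod_{j\in I}(1-v_j)$. By the max-flow min-cut theorem, all the demands can be met.

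Set $(J,A)=(j,1)$ on the mass sent to $j$, and $(J,A)=(1,0)$ on the unused mass. Now apply Lemma 4.1. ∎

For fixed $K$ and $n/\ln n\ll m\ll n$, Theorems 3.1 and 4.2 show that the inequalities (3), with $\eta=0$, describe exactly the guarantees that can be achieved in the limit.

We next allow a positive fraction of the machines to be hacked. For $\alpha\in[0,1]$, define

$$\Gamma_\alpha(p)=1-\sup\ \mathbb E\,C_J .$$

The supremum is over independent, finitely valued $C_1,\dots,C_K\in[0,1]$ satisfying

$$\int_0^1\mathbb P(C_j>t)^{1-\alpha}\,dt\le p_j\qquad\forall\, j, \tag{7}$$

and over all $J$ with law $p$, which may depend on the $C_j$. This problem involves neither the number of machines nor their alphabets.

*Theorem 4.3:* Fix priors $p_1,\dots,p_K>0$. Suppose that $m/n\to\alpha\in[0,1]$ and $m\ln n/n\to\infty$ as $n\to\infty$. Then $\gamma^*(n,m)\to\Gamma_\alpha(p)$. Further,

$$\Gamma_0(p)=\prod_j(1-p_j),\qquad\Gamma_1(p)=\sum_jp_j(1-p_j).$$

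*Proof:* 1) *Upper bound.* Take any feasible $(C,J)$. The integral in Lemma 4.1 converges to the one in (7). We can therefore choose $\kappa_n\le1$ with $\kappa_n\to1$ such that

$$\kappa_n\int_0^1\mathbb P(C_j>t)^{1-m/n}\,dt\le p_j\qquad\forall\, j.$$

Apply Lemma 4.1 to the variables $\kappa_nC_j$ with $A=\kappa_nC_J$. The election has priors $p$, the detector deters, and $P_F=1-\kappa_n\mathbb EC_J$. Hence $\limsup\gamma^*\le\Gamma_\alpha(p)$.

2) *Lower bound.* For each $n$, take an election with priors $p$ and a deterring detector with $P_F\le\gamma^*(n,m)+1/n$. Fix an integer $L\ge1$ and let $m'=\min\{m,\lceil n/\sqrt{\ln n}\,\rceil\}$. Then $m'/n\to0$ and $m'\ln n/n\to\infty$.

Apply Lemma 3.2 with budget $m'$ to $\tilde g_j=\lfloor Lg_j\rfloor/L$. Let $S_j$ be the resulting set and put $G_j=\tilde g_j^{S_j}$. Since $G_j\ge g_j-1/L$,

$$1-P_F\le\mathbb E\,G_{f(X)}(X)+1/L. \tag{8}$$

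The adversary has $m-m'$ machines left. Let $T$ be a uniformly random subset of $[n]$ of this size, and put $\theta_n=1-(m-m')/n$. We use the following form of Shearer's inequality [15]: for every event $\mathcal E$,

$$\mathbb E_T\,\mathbb P(\mathcal E^T)\ge\mathbb P(\mathcal E)^{\theta_n}. \tag{9}$$

To verify it, assume $\mathbb P(\mathcal E)>0$. Let $\mu$ be the law of $X$ and let $\nu=\mu(\cdot\,|\,\mathcal E)$. Let $d_i$ be the expected relative entropy, under $\nu$, of the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$ with respect to $\mu_i$. Then $\sum_id_i=-\ln\mathbb P(\mathcal E)$. The marginal $\nu_{T^c}$ is supported on the projection of $\mathcal E$, so the chain rule and convexity of relative entropy give

$$-\ln\mathbb P(\mathcal E^T)\le D(\nu_{T^c}\|\mu_{T^c})\le\sum_{i\notin T}d_i .$$

Averaging over $T$ and applying Jensen's inequality proves (9).

Apply (9) to the events $\{G_j>t\}$. Since $G_j^T\le g_j^{S_j\cup T}$ and $|S_j\cup T|\le m$,

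$$\int_0^1\mathbb P(G_j>t)^{\theta_n}\,dt\le\mathbb E_T\,\mathbb E\,G_j^T\le w_j\le p_j. \tag{10}$$

The vector $(G_1(X),\dots,G_K(X),f(X))$ takes values in a finite set that does not depend on $n$. Pass to a subsequence along which $\gamma^*$ tends to its lower limit and this vector converges in law, say to $(Z_1,\dots,Z_K,J')$. Then $J'$ has law $p$. Let $C_1,\dots,C_K$ be independent, with $C_j$ distributed as $Z_j$.

The left side of (10) is a finite sum, and $\theta_n\to1-\alpha$. Dropping the terms whose probability tends to zero and passing to the limit shows that $C$ satisfies (7).

Any change in $G_j$ has size at least $1/L$, so each indicator $\mathbf 1\{G_j\le t_j\}$ is $(L/m')$-stable. The error in Lemma 3.3 tends to zero by the choice of $m'$. Therefore

$$\mathbb P(Z_j\le t_j\ \ \forall j)\ \ge\ \prod_j\mathbb P(C_j\le t_j)\qquad\forall\, t\in\mathbb R^K.$$

For every $\lambda\in\mathbb R^K$, it follows that $\max_j(Z_j-\lambda_j)$ is stochastically dominated by $\max_j(C_j-\lambda_j)$. Hence

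$$\mathbb EZ_{J'}\le\sum_jp_j\lambda_j+\mathbb E\max_j(Z_j-\lambda_j)\le\sum_jp_j\lambda_j+\mathbb E\max_j(C_j-\lambda_j).$$

By duality for the finite transportation problem, the infimum of the right side over $\lambda$ is the maximum of $\mathbb EC_J$ over all $J$ with law $p$. This is at most $1-\Gamma_\alpha(p)$. With (8) we get $\liminf\gamma^*\ge\Gamma_\alpha(p)-1/L$, and $L$ is arbitrary.

3) *The endpoints.* For $\alpha=0$, (7) says that $\mathbb EC_j\le p_j$. Since $C_J\le1-\prod_j(1-C_j)$, independence gives $\mathbb EC_J\le1-\prod_j(1-p_j)$. For equality, take $C_j$ Bernoulli with mean $p_j$, and let $J$ be the first index with $C_j=1$ when there is one. This assigns probability at most $p_j$ to $j$. Make up the deficits on the event $C=0$.

For $\alpha=1$, (7) says that $C_j\le p_j$ almost surely, so the supremum is $\sum_jp_j^2$. ∎

The optimal election for $\alpha=0$ is easy to describe. Each machine vetoes candidate $j$ with probability $1-p_j^{1/n}$. The winner is chosen among the candidates that nobody vetoed, and the election is annulled if there are none. An adversary can add vetoes, and so can always force an annulment, but it cannot remove an honest machine's veto of its own candidate. This election shows that the bound is exact and is not offered as a practical voting rule.

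## V. Elections with Two Phases

Suppose that each machine produces its record in two phases, with all $2n$ parts independent. The adversary still chooses $S$ at the outset. In each phase it sees all the new parts and rewrites its own, but the parts from the first phase are sealed before the second begins. Deterrence and $P_F$ are defined as before.

The product law fails in this model. The construction below combines a self-selected committee, in the spirit of Feige [16], with the recursive majority of [4].

*Theorem 5.1:* Let $K=2$, $p=(1/2,1/2)$ and $m=o(n)$. There are two-phase elections with these priors, and deterring detectors for them, such that $P_F\to0$.

*Proof:* Fix $d$, and put $N=3^d$, $r=\lceil1.9^d\rceil$ and $\lambda=N+r$. In the first phase each machine raises a flag with probability $\lambda/n$. In the second it records a fair bit. The committee consists of the first $N$ flagged machines, or of the first $N$ machines if there are fewer than $N$ flags. The winner is the depth-$d$ recursive majority-of-three of the committee's bits, so the priors are $1/2$.

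The detector annuls unless the number of flags lies in $[N,N+2r]$. In that case it accepts with probability $1/(1+2\varepsilon_d)$, where

$$\varepsilon_d=r2^{-d}+4\lambda/r^2 .$$

Note that $\varepsilon_d\to0$ as $d\to\infty$, since $\sqrt3<1.9<2$. Chebyshev's inequality gives $P_F\le\lambda/r^2+2\varepsilon_d\le3\varepsilon_d$.

For large $n$, the number of flags outside $S$ has mean at least $N+r/2$ and variance at most $\lambda$. It is therefore at least $N$, except with probability at most $4\lambda/r^2$. When it is at least $N$, the election can be accepted only if at most $2r$ flagged machines belong to $S$.

Given such a committee, the adversary does best by setting all its bits in favour of its candidate. The majority of three independent bits with means $\frac12+s_1,\frac12+s_2,\frac12+s_3$ has mean $\frac12+\frac12(s_1+s_2+s_3)-2s_1s_2s_3$. All the biases here are nonnegative, so the last term can be dropped. By induction on the depth, the adversary's candidate is chosen with probability at most $\frac12+r2^{-d}$.

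Hence $w_j\le(\frac12+\varepsilon_d)/(1+2\varepsilon_d)=\frac12$ for both candidates. Letting $d$ grow slowly enough with $n$ proves the claim. ∎

## VI. Conclusion

We determined the limiting optimal cost of deterring fraud in single-phase elections with independent records and a fixed number of candidates, against an adversary that sees all the records and controls $m\gg n/\ln n$ machines. The cost is $\prod_j(1-p_j)$ when $m=o(n)$ and $\Gamma_\alpha(p)$ when $m/n\to\alpha$. No choice of rule or record removes it. For two equally likely candidates and $m=o(n)$, a second phase does remove it. We have not determined the threshold for $m$ between the orders $n/\ln^2n$ and $n/\ln n$, and we have a closed form for $\Gamma_\alpha$ only at the endpoints.
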